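\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Schr\"odinger bridges with a common cost]{Rigidity for scaled families of Schr\"odinger bridges with a common cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

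\begin{abstract}
In this paper, we determine which reversible Markov processes have Schr\"odinger bridges that are, across a range of noise-scales, entropic optimal transport plans for a single cost function. This property lets small-noise results for entropic transport be applied directly to Brownian bridges, and its absence under reflection led Nilsson and Nyquist to study varying costs. We allow any Polish state space, any conservative c\`adl\`ag process with positive continuous transition densities, and any relation between the noise-scale and the regularization parameter. Exactly three families occur: Doob transforms of the Gauss and isotropic Mehler kernels on $\bR^n$, independent copies of a two-state chain, and simple random walks on Hamming and Doob graphs. The cost is therefore a squared Euclidean distance or the distance of one of these graphs. The result extends the rigidity theorem of Carron and Tewodrose for Euclidean heat kernels to kernels whose prefactors, time dependence and cost are all unknown.
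\end{abstract}

\maketitle

\section{Introduction}

\emph{Entropic optimal transport} (EOT) is the standard computational substitute for optimal transport, mainly because it can be solved by Sinkhorn's algorithm \cite{Cuturi}. Given probability measures $\mu,\nu$, a cost $c$ and a parameter $\varepsilon>0$, one minimizes
\begin{equation}\label{eq:EOT}
 \int c\,d\pi+\varepsilon\,\calH(\pi\,\|\,\mu\times\nu)
\end{equation}
over couplings $\pi$ of $\mu$ and $\nu$, where $\calH$ is relative entropy. In the static \emph{Schr\"odinger bridge} (SB) problem one instead minimizes the entropy relative to the endpoint law of a reference process. Running the process at speed $\eta$ gives a family of bridges $\{\pi_\eta\}_{\eta>0}$. Each $\pi_\eta$ solves an EOT problem with cost $c_\eta=-\eta\log p_\eta$, where $p_t$ is the transition density.

The limit $\eta\downarrow0$ was identified by Mikami \cite{Mikami} for Brownian motion, and by L\'eonard for general references \cite{Leonard12} and for walks on graphs \cite{Leonard16}. Bernton, Ghosal and Nutz \cite{BGN} proved large deviation bounds for the minimizers of \eqref{eq:EOT} with $c$ fixed. These apply to Brownian SBs because there $c_\eta$ is $\frac12|x-y|^2$ plus a constant. Nilsson and Nyquist \cite{NN} extended the bounds to uniformly convergent costs in order to treat reflected Brownian motion, a reference used in generative modeling \cite{HNNA}. In \cite[Section~3.1]{NN} they remark that $c_\eta$ is seldom independent of $\eta$, and they give Brownian motion as an example where it is.

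In this paper, we ask for the complete list of examples: \emph{for which reference processes does one cost function produce the whole family of bridges?} We allow $\varepsilon$ to be any function of $\eta$, since otherwise even the Ornstein--Uhlenbeck process would be excluded. Theorem~\ref{thm:main} answers the question for reversible processes with positive continuous densities on an arbitrary Polish space. If the space is not discrete, it must be $\bR^n$, up to a null set and a change of coordinates, and the process must be a Doob transform of a Gaussian kernel. If the space is discrete, it must be a Hamming graph or a Doob graph. Thus the list consists essentially of the Gaussian noise of continuous diffusion models, the coordinatewise resampling of discrete ones \cite{Austin}, and an exceptional family built from the $16$-vertex Shrikhande graph. Reflected diffusions in bounded domains, compact manifolds and compact fractals are all excluded.

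That the Gaussian and Hamming examples have the property is classical and follows from their explicit kernels; see \cite{Leonard14,KL}. The contribution here is the converse. The closest earlier result we know is due to Carron and Tewodrose \cite{CT}. They show that a complete metric measure space whose heat kernel is exactly $(4\pi t)^{-\alpha/2}e^{-d(x,y)^2/4t}$ is Euclidean. Bridges are insensitive to factors that depend on only one endpoint, so our question leads to the much larger class
\begin{equation}\label{eq:intro-gibbs}
 p_t(x,y)=a_t(x)\,a_t(y)\,e^{-\beta_t c(x,y)},
\end{equation}
with $a$, $\beta$ and $c$ unknown. The proof in \cite{CT} rests on volume doubling and a Poincar\'e inequality, which their formula provides and \eqref{eq:intro-gibbs} does not. We must also rule out anomalous time scales and infinite-dimensional spaces, and account for jump processes.

As in \cite{CT}, the differences $c(\cdot,o)-c(\cdot,y)$ serve as linear coordinates. We study them by comparing semimartingale decompositions for different time horizons, an idea familiar from consistency problems for interest rate models \cite{BC}. For this we use a pathwise analogue of the measurable gradients of Dirichlet form theory \cite{Hino}. The discrete case is reduced to a theorem of Egawa \cite{Egawa}, which also appears in work of Cai and Tang on entrywise logarithms of matrices and planar graph homomorphisms \cite{CaiTang}.

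Section~\ref{sec:prel} fixes the setting and recalls the results we use. Section~\ref{sec:common} states the classification and splits the proof into two cases, which are treated in Sections~\ref{sec:cont} and~\ref{sec:disc}. Section~\ref{sec:discussion} discusses what is left open.

\section{Preliminaries}\label{sec:prel}

\subsection{Static Schr\"odinger bridges and entropic optimal transport}

Let $E$ be a Polish space with at least two points. Let $\Pi(\mu,\nu)$ be the set of couplings of two probability measures $\mu,\nu$ on $E$. A function on $E^2$ is \emph{separable} if it has the form $f(x)+g(y)$ with $f,g$ real-valued and measurable. A measurable $F$ is separable exactly when
\[
 \square F(x,x',y,y'):=F(x,y)+F(x',y')-F(x,y')-F(x',y)
\]
vanishes identically. We use the following standard description of the optimizers.

\begin{proposition}[Theorem 2.1 in \cite{Nutz}]\label{prop:structure}
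Let $R$ be a probability measure equivalent to $\mu\times\nu$, with $\inf_{\pi\in\Pi(\mu,\nu)}\calH(\pi\,\|\,R)<\infty$. Then the minimizer is unique. A coupling $\pi$ is the minimizer if and only if $\pi\ll R$ and $\log\frac{d\pi}{dR}$ agrees $R$-a.e.\ with a separable function.
\end{proposition}

Costs are always continuous and non-negative. Taking $R\propto e^{-c/\varepsilon}\mu\times\nu$ shows that \eqref{eq:EOT} has a unique minimizer $\pi^c_\varepsilon$ whenever its infimum is finite.

\subsection{Reversible reference processes}\label{sec:rev}

The following is assumed throughout.

\begin{assumption}\label{ass}
$(X,(\bP_x)_{x\in E})$ is a time-homogeneous Markov process with c\`adl\`ag paths $[0,\infty)\to E$ and $\bP_x(X_0=x)=1$. There is a $\sigma$-finite measure $m$ of full support such that $\bP_x(X_t\in dy)=p_t(x,y)m(dy)$ for $t>0$. Each $p_t:E^2\to(0,\infty)$ is continuous and symmetric, and the Chapman--Kolmogorov equation holds at every point.
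\end{assumption}

Then $m$ is locally finite, and the transition operators $P_t$ form a strongly continuous semigroup of self-adjoint contractions on $L^2=L^2(m)$. In particular, each $P_t$ is injective. The functions $u^x_t:=p_t(x,\cdot)$ satisfy $\ip{u_s^x}{u_t^y}=p_{s+t}(x,y)$, so $x\mapsto u^x_t$ is continuous in $L^2$. Apply the spectral theorem to $p_t(x,y)=\ip{P_{t-2s}u^x_s}{u^y_s}$. It shows that $p_t(x,y)$ is real analytic in $t$, that $p$ and $\partial_tp$ are jointly continuous, and that $p_t(x,x)$ is non-increasing in $t$. Put
\[
 \phi_t(x):=\tfrac12\log p_t(x,x),\qquad
 \rho_t(x,y):=\phi_t(x)+\phi_t(y)-\log p_t(x,y).
\]
By the Cauchy--Schwarz inequality, $\rho_t\ge0$. If $\rho_t(x,y)=0$, then the probability densities $u^x_{t/2}$ and $u^y_{t/2}$ coincide. Injectivity gives $u^x_s=u^y_s$ for all $s<t/2$, and letting $s\downarrow0$ gives $x=y$. Hence $\rho_t>0$ off the diagonal.

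\subsection{Mehler kernels, Hamming graphs and Doob graphs}

For $\omega\ge0$, the kernel of $\exp\{\frac t2(\Delta-\omega^2|x|^2)\}$ on $\bR^n$ is
\begin{equation}\label{eq:mehler}
 G^\omega_t(x,y)=\Big(\frac{\omega}{2\pi\sinh\omega t}\Big)^{n/2}
 \exp\Big\{\frac{\omega\ip xy}{\sinh\omega t}-\frac{\omega\coth\omega t}{2}\big(|x|^2+|y|^2\big)\Big\}.
\end{equation}
At $\omega=0$ such expressions are read as limits, so $G^0_t$ is the Brownian kernel.

The \emph{Hamming graph} $H(n,N)$ is the Cartesian product of $n$ copies of the complete graph $K_N$. The \emph{Shrikhande graph} is the Cayley graph of $\mathbb Z_4^2$ with generators $\pm(1,0),\pm(0,1),\pm(1,1)$. A \emph{Doob graph} is a Cartesian product of at least one Shrikhande graph and any number of copies of $K_4$. In a graph with distance $d$, set
\begin{align*}
 \calN_-(x,y)&:=\{z\sim x:d(z,y)=d(x,y)-1\},\\
 \calN_0(x,y)&:=\{z\sim x:d(z,y)=d(x,y)\}.
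\end{align*}

\begin{proposition}[Egawa \cite{Egawa}; see also Section 9.2 in \cite{BCN}]\label{prop:egawa}
Let $N\ge2$. A finite connected regular graph of diameter $n\ge1$ satisfies
\[
 |\calN_-(x,y)|=d(x,y),\qquad|\calN_0(x,y)|=(N-2)\,d(x,y)\qquad\text{for all }x,y
\]
if and only if it is $H(n,N)$, or $N=4$ and it is a Doob graph.
\end{proposition}

Taking $d(x,y)=n$ shows that the degree is $n(N-1)$. So the conditions say that the graph is distance-regular with the intersection array of $H(n,N)$, which is how the result is usually stated.

\section{Scaled families with a common cost}\label{sec:common}

The process $(X_{\eta t})_{t\in[0,1]}$ started in $\mu$ has the endpoint law $R_\eta(dx,dy)=\mu(dx)\,p_\eta(x,y)\,m(dy)$. Its static SB is
\begin{equation}\label{eq:SB}
 \pi_\eta:=\operatorname*{argmin}_{\pi\in\Pi(\mu,\nu)}\calH(\pi\,\|\,R_\eta).
\end{equation}
The free and reflected Brownian families of \cite{NN} are of this form.

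\begin{definition}
Fix $\mu,\nu$ and $J\subseteq(0,\infty)$. We call $c$ a \emph{common cost on $J$} if for each $\eta\in J$ there is $\varepsilon(\eta)>0$ such that the problems \eqref{eq:EOT} and \eqref{eq:SB} have finite value and $\pi_\eta=\pi^c_{\varepsilon(\eta)}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that, for one pair of marginals with full support, there is a common cost $c$ on a set $J$ with an accumulation point in $(0,\infty)$. Then one of the following holds, and $c$ equals the listed cost $c_*$ up to a positive factor and a separable term.
\begin{enumerate}
\item[(G)] There are a continuous injection $\iota:E\to\bR^n$, constants $\omega\ge0$ and $\theta\in\bR$, and a smooth $h:\bR^n\to(0,\infty)$ such that $\iota(X)$ has the transition kernel
\[
 e^{\theta t}\,G^\omega_t(x,y)\,\frac{h(y)}{h(x)}\,dy .
\]
Here $c_*(x,y)=\frac12|\iota(x)-\iota(y)|^2$ and $\varepsilon_*(\eta)=\omega^{-1}\sinh\omega\eta$.

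\item[(B)] After relabeling, $E=\{0,1\}^n$ and the coordinates of $X$ flip independently, from $0$ to $1$ at a rate $\gamma_0>0$ and back at a rate $\gamma_1>0$. Here $c_*$ is the Hamming distance and, with $\xi=e^{-(\gamma_0+\gamma_1)\eta}$,
\[
 e^{-2/\varepsilon_*(\eta)}=\frac{\gamma_0\gamma_1(1-\xi)^2}{(\gamma_0+\gamma_1\xi)(\gamma_1+\gamma_0\xi)} .
\]

\item[(H)] $E$ is the vertex set of $H(n,N)$, or of a Doob graph with $N=4$, and $X$ jumps along every edge at the same rate $\gamma>0$. Here $c_*$ is the graph distance and
\[
 e^{-1/\varepsilon_*(\eta)}=\frac{1-e^{-N\gamma\eta}}{1+(N-1)e^{-N\gamma\eta}} .
\]
\end{enumerate}
Conversely, in each case $\pi_\eta=\pi^{c_*}_{\varepsilon_*(\eta)}$ for every $\eta>0$ and all marginals for which both problems have finite value.
\end{theorem}

\begin{remark}
In case (G), the set $\iota(E)$ has full Lebesgue measure and $\iota(X)$ has generator $\frac12\Delta+\nabla\log h\cdot\nabla$. Brownian motion with constant drift corresponds to $\omega=0$ and $h=e^{\ip bx}$, and the Ornstein--Uhlenbeck process to $h=e^{-\omega|x|^2/2}$. Some nonlinear drifts occur too, such as $\tanh x$ on $\bR$.
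\end{remark}

Part (a) of the first corollary treats the normalization $\varepsilon=\eta$ used in \cite{NN}. Within the class of Assumption~\ref{ass}, part (b) contains the isometry statement of \cite[Theorem~1.1]{CT}.

\begin{corollary}\label{cor:euclid}
Let the hypotheses of Theorem~\ref{thm:main} hold, and let $d_E$ be a complete metric inducing the topology of $E$.
\begin{enumerate}
\item[(a)] If $\varepsilon(\eta)=\eta$ on $J$, then {\rm(G)} holds with $\omega=0$. That is, $\iota(X)$ is a Doob transform of Brownian motion.
\item[(b)] If $E$ is infinite and $c=d_E^2$, then $(E,d_E)$ is isometric to $\bR^n$.
\item[(c)] If $(E,d_E)$ is geodesic and $c=d_E^p$ for some $p>0$, then $p=2$.
\end{enumerate}
\end{corollary}

The second corollary shows that the varying costs of \cite{NN} cannot be removed by reparametrizing, even when the marginals are supported far from the boundary.

\begin{corollary}\label{cor:rbm}
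Let $X$ be reflected Brownian motion in a bounded convex domain $D$, and let $\mu,\nu$ be absolutely continuous. If there is a common cost on $J$, then $J$ has only finitely many points in each compact subinterval of $(0,\infty)$.
\end{corollary}

The proofs of the theorem and its corollaries are completed in Section~\ref{sec:end}.

\subsection{Reduction to the transition density}

\begin{lemma}\label{lem:reduce}
{\rm(a)} If both problems have finite value, then $\pi_\eta=\pi^c_\varepsilon$ if and only if $c+\varepsilon\log p_\eta$ agrees $\mu\times\nu$-a.e.\ with a separable function. In that case $\square c=-\varepsilon\,\square\log p_\eta$ on $(\operatorname{spt}\mu)^2\times(\operatorname{spt}\nu)^2$.

{\rm(b)} Suppose that $J$ accumulates in $(0,\infty)$ and that the functions $\square\log p_\eta$, $\eta\in J$, are multiples of each other on $E^4$. Then $\rho_t=\beta_t\rho_1$ for all $t>0$, with $\beta$ positive and real analytic.
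\end{lemma}

\begin{proof}
Finiteness of \eqref{eq:SB} forces $\nu\ll m$. Conditioning $R_\eta$ on $E\times\{d\nu/dm>0\}$ changes the objective by a constant and makes the reference equivalent to $\mu\times\nu$. The equivalence in (a) now follows from Proposition~\ref{prop:structure}, applied to both problems. The identity for $\square c$ holds $\mu^2\times\nu^2$-a.e., and hence on the supports by continuity.

For (b), note that $\square\log p_t(x,y,x,y)=2\rho_t(x,y)$. If $x\ne y$ and $x'\ne y'$, the analytic function $t\mapsto\rho_t(x,y)/\rho_t(x',y')$ is constant on $J$, and hence on $(0,\infty)$.
\end{proof}

From now until Section~\ref{sec:end}, we assume the conclusion of (b) and write $c$ for a positive multiple of $\rho_1$. Thus
\begin{equation}\label{eq:gibbs}
 \log p_t(x,y)=\phi_t(x)+\phi_t(y)-\beta_t\,c(x,y),\qquad t>0,
\end{equation}
where $c$ is continuous and symmetric and vanishes exactly on the diagonal. We are free to multiply $c$ by a positive constant and divide $\beta$ by it.

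\subsection{Small-time behavior}

\begin{lemma}\label{lem:small}
For $x\ne y$, $\liminf_{t\downarrow0}\beta_tc(x,y)/\log(1/t)\ge1$. In particular, $\beta_t\to\infty$ as $t\downarrow0$. Moreover, $\phi_t/\beta_t\to0$ uniformly on compact sets.
\end{lemma}

\begin{proof}
The continuous function $f=u_1^x-u_1^y$ satisfies $f(x)-f(y)=\|u^x_{1/2}-u^y_{1/2}\|^2>0$. It lies in the domain of the generator, so
\[
 \tfrac12\iint(f(z)-f(z'))^2p_t(z,z')\,m(dz)\,m(dz')=\ip f{f-P_tf}\le Ct .
\]
Given $\delta>0$, restrict the integral to small neighborhoods of $x$ and $y$, and use $\phi_t\ge\phi_1$ for $t\le1$. This gives $e^{-\beta_t(c(x,y)+\delta)}\le C_\delta t$, which proves the first claim.

Every point has an open neighborhood $B$ with $c\le\delta$ on $B^2$. For $x\in B$ and $t\le1$,
\[
 1\ge\int_Bp_t(x,y)\,m(dy)\ge e^{\phi_t(x)-\delta\beta_t}\int_Be^{\phi_1}\,dm .
\]
So $\phi_1\le\phi_t\le\delta\beta_t+C_B$ on $B$, and a covering argument proves the last claim.
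\end{proof}

\begin{proposition}\label{prop:dichotomy}
If $E$ is not discrete, then $X$ has continuous paths $\bP_x$-a.s.\ for every $x$.
\end{proposition}

\begin{proof}
Near a non-isolated point, $c$ takes arbitrarily small positive values. Hence $\beta_t/\log(1/t)\to\infty$ by Lemma~\ref{lem:small}. Let $d_E$ be a metric for $E$, let $F$ be compact and let $\delta>0$. The same lemma gives
\[
 \sup\{p_t(y,z):y,z\in F,\ d_E(y,z)\ge\delta\}=o(t).
\]
Divide $[0,T]$ into $k$ equal steps. The probability that $X$ stays in $F$ on $[0,T]$ and moves by at least $\delta$ over some step is at most $k\,m(F)\,o(1/k)$, which tends to $0$. A jump larger than $\delta$ forces such a step for all large $k$. So almost no path that stays in $F$ has a jump before $T$. Finally, a c\`adl\`ag process in a Polish space stays in a suitable compact set up to time $T$ with probability arbitrarily close to one \cite[Chapter~3]{EK}.
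\end{proof}

\section{Rigidity for processes with continuous paths}\label{sec:cont}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:cont}
If \eqref{eq:gibbs} holds and $E$ is not discrete, then {\rm(G)} holds.
\end{theorem}

We first show that $\beta_t\sim1/t$ and that $\sqrt{2c}$ is a metric. We then embed $E$ densely in a convex subset of a Hilbert space, where the Chapman--Kolmogorov equation can be solved.

\subsection{Gradients along a path}

Fix $o\in E$ and a countable dense set $E_0\ni o$. We work under $\bP_o$ with the usual augmented filtration, and write $[\,\cdot\,]$ for quadratic variation. By Proposition~\ref{prop:dichotomy}, $p_{t-s}(X_s,y)$ is a positive continuous martingale for $s\in[0,t)$. Hence
\begin{equation}\label{eq:W}
 \log p_{t-s}(X_s,y)=\log p_t(o,y)+W^{t,y}_s-\tfrac12[W^{t,y}]_s
\end{equation}
for a continuous local martingale $W^{t,y}$ started at $0$. Let $\calD:=\bigcup_{\tau>0}P_\tau L^2$. At this stage the brackets may be singular with respect to $ds$, as they are on fractals.

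\begin{lemma}\label{lem:grad}
For almost every path there is a finite measure $K$ on $[0,\infty)$, with $ds=\kappa_sK(ds)$, for which the following holds. For $K$-a.e.\ $s$ there are a Hilbert space $H_s$ and a linear map $\nabla_s:\calD\to H_s$ such that $\nabla_sP_\tau$ is bounded on $L^2$ for every $\tau>0$. The vectors
\[
 w_s(\tau,y):=\nabla_su^y_\tau\big/p_\tau(X_s,y)
\]
are continuous in $(\tau,y)$. For all rational $t,t'>0$ and all $y,y'\in E_0$,
\begin{equation}\label{eq:bracket}
 d[W^{t,y},W^{t',y'}]_s=\ip{w_s(t-s,y)}{w_s(t'-s,y')}\,K(ds)\quad\text{on }[0,t\wedge t').
\end{equation}
\end{lemma}

\begin{proof}
For rational $T>0$ and $f\in L^2$, the process $M^{T,f}_s:=\ip{u^{X_s}_{T-s}}f$ is a continuous martingale on $[0,T)$. Let $(e_i)$ be an orthonormal basis of $L^2$. The process $\sum_i(M_s^{T,e_i})^2=p_{2(T-s)}(X_s,X_s)$ is continuous. Stopping when it becomes large shows that $K^T:=\sum_i[M^{T,e_i}]$ is a.s.\ finite on $[0,T)$. For each $f$ we have, almost surely,
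\begin{equation}\label{eq:trace}
 d[M^{T,f}]\le\|f\|^2\,dK^T .
\end{equation}
For finite combinations of the $e_i$ this holds because a positive semidefinite matrix is bounded by its trace. It extends to all $f$ by $L^2$-convergence of the stopped martingales.

Choose a countable dense $\bQ$-subspace of $L^2$ that contains $u^y_r$ and is invariant under $P_r$, for all rational $r>0$ and $y\in E_0$. Fix a path on which the countably many almost sure relations used below hold for this subspace. Let $K$ be a finite measure with respect to which $ds$ and all the $dK^T$ are absolutely continuous. For $K$-a.e.\ $s<T$, the densities
\[
 \Gamma^T_s(f,g):=\frac{d[M^{T,f},M^{T,g}]}{dK}(s)
\]
define a non-negative symmetric $\bQ$-bilinear form on the subspace. By \eqref{eq:trace} it extends to a bounded form on $L^2$.

For rational $r>0$ we have $M^{T+r,f}=M^{T,P_rf}$ on $[0,T)$, and so $\Gamma^{T+r}_s(f,g)=\Gamma^T_s(P_rf,P_rg)$. Since the $P_\tau$ are injective, the formula
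\[
 \Gamma_s(P_{T-s}f,P_{T-s}g):=\Gamma^T_s(f,g),\qquad T>s\text{ rational},
\]
defines a single non-negative form on $\calD$. Let $H_s$ be the associated Hilbert space and $\nabla_s$ the canonical map. Then every $\nabla_sP_\tau$ is bounded, which makes $w_s$ continuous. Finally, $p_{t-s}(X_s,y)=M^{T,f}_s$ with $f=u^y_{t-T}$ when $s<T<t$. This gives \eqref{eq:bracket}.
\end{proof}

These objects are used one path at a time, so their measurability in the path is not needed. We say that a statement holds at \emph{typical times} if it holds for almost every path and $K$-a.e.\ $s$. At such a time we write $z=X_s$ and drop the index $s$.

\begin{lemma}\label{lem:ito}
At typical times there are $g_\tau,v_y\in H$ and $A_y\in\bR$ such that, for all $\tau>0$ and $y\in E$,
\begin{align}
 w(\tau,y)&=g_\tau+\beta_\tau v_y,\label{eq:w}\\
 \kappa\,\partial_\tau\log\frac{p_\tau(z,y)}{p_\tau(z,z)}
 &=\tfrac12\beta_\tau^2|v_y|^2+\beta_\tau\ip{g_\tau}{v_y}+\beta_\tau A_y .\label{eq:HJ}
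\end{align}
Moreover, $g$ is continuous and $|g_\tau|=o(\beta_\tau)$ as $\tau\downarrow0$.
\end{lemma}

\begin{proof}
Put $\ell_y:=c(\cdot,o)-c(\cdot,y)$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:ratio}
 F_y(\tau,x):=\log\frac{p_\tau(x,y)}{p_\tau(x,o)}=\phi_\tau(y)-\phi_\tau(o)+\beta_\tau\ell_y(x).
\end{equation}
Together with \eqref{eq:W}, this shows that $\ell_y(X)$ is a continuous semimartingale and that
\[
 \beta_{t-s}\,d\ell_y(X_s)=dW^{t,y}_s-dW^{t,o}_s+\partial_\tau F_y(t-s,X_s)\,ds
 -\tfrac12d[W^{t,y}]_s+\tfrac12d[W^{t,o}]_s .
\]
The martingale part and the finite variation part of $\ell_y(X)$ do not depend on $t$. By \eqref{eq:bracket}, at typical times neither of the quantities
\[
 \frac{w(\tau,y)-w(\tau,o)}{\beta_\tau},\qquad
 \frac{\kappa\,\partial_\tau F_y(\tau,z)-\frac12|w(\tau,y)|^2+\frac12|w(\tau,o)|^2}{\beta_\tau}
\]
depends on $\tau$. This holds first for $\tau+s\in\bQ$ and $y\in E_0$, and then for all $\tau$ and $y$ by continuity. Subtracting their values at $y=z$ gives \eqref{eq:w} and \eqref{eq:HJ}, with $g_\tau:=w(\tau,z)$.

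Let $e\in H$ and $f_\tau:=(\nabla P_\tau)^*e\in L^2$. Then $\ip{f_\tau}{u^y_r}=\ip e{\nabla u^y_{\tau+r}}$ for all $y$ and all $r>0$. Since $f_\tau=P_{\tau/2}f_{\tau/2}$, it follows that $f_\tau(y)=\ip e{g_\tau+\beta_\tau v_y}\,p_\tau(z,y)$ for $m$-a.e.\ $y$. Pairing with $u^z_r$ gives
\[
 \frac{\ip e{g_{\tau+r}-g_\tau}}{\beta_\tau}
 =\int\ip e{v_y}\,\frac{p_\tau(z,y)\,p_r(z,y)}{p_{\tau+r}(z,z)}\,m(dy).
\]
The right-hand side is symmetric in $\tau$ and $r$. Taking $r=1$, we obtain
\[
 \frac{g_{1+\tau}-g_\tau}{\beta_\tau}=\frac{g_{1+\tau}-g_1}{\beta_1}\longrightarrow0\qquad\text{as }\tau\downarrow0 .
\]
Since $\beta_\tau\to\infty$, this proves $g_\tau/\beta_\tau\to0$.
\end{proof}

\begin{lemma}\label{lem:metric}
After rescaling $c$, we have $\beta_\tau\sim\int_\tau^1\beta_r^2\,dr\sim1/\tau$ as $\tau\downarrow0$. The function $d:=\sqrt{2c}$ is then a metric, and at typical times
\begin{equation}\label{eq:eikonal}
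 |v_y|=\sqrt\kappa\;d(z,y)\qquad\text{for all }y\in E .
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:HJ} is $\beta_\tau^2(\frac12|v_y|^2+o(1))$ as $\tau\downarrow0$. So $v\equiv0$ when $\kappa=0$. Suppose that $\kappa>0$, which is the case at Lebesgue-a.e.\ time. Integrating \eqref{eq:HJ} over $[\tau,1]$ and using Lemma~\ref{lem:small} gives
\[
 \kappa\beta_\tau\big(c(z,y)+o(1)\big)=\int_\tau^1\beta_r^2\big(\tfrac12|v_y|^2+o_{r\downarrow0}(1)\big)\,dr .
\]
Taking $y\ne z$, we see that $I(\tau):=\int_\tau^1\beta_r^2\,dr\to\infty$ and that $\beta_\tau/I(\tau)$ has a limit $\sigma\in[0,\infty)$. This limit is deterministic, and $|v_y|^2=2\sigma\kappa\,c(z,y)$ at all typical times.

Suppose that $\sigma=0$. Then $W^{t,y}=W^{t,o}$ for rational $t$ and $y\in E_0$, by \eqref{eq:bracket} and \eqref{eq:w}. By \eqref{eq:W} and \eqref{eq:ratio}, $\ell_y(X_s)$ is then deterministic. The law of $X_s$ has full support, so $\ell_y$ is constant. But $\ell_y(y)=-\ell_y(o)>0$ for $y\ne o$, a contradiction.

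Hence $\sigma>0$. Replacing $(c,\beta)$ by $(c/\sigma,\sigma\beta)$ makes $\sigma=1$ and gives \eqref{eq:eikonal}. Then $(1/I)'=\beta^2/I^2\to1$, so $\beta_\tau\sim I(\tau)\sim1/\tau$.

It remains to prove the triangle inequality for distinct points $x,y,x'$. Let $a,b>0$, and restrict the Chapman--Kolmogorov integral of $p_{a\tau}(x,\cdot)\,p_{b\tau}(\cdot,x')$ to a small neighborhood of $y$. Use $\phi_t\ge\phi_1$ in the integrand and Lemma~\ref{lem:small} for $p_{(a+b)\tau}(x,x')$. Letting $\tau\downarrow0$ and then shrinking the neighborhood gives
\[
 \frac{c(x,x')}{a+b}\le\frac{c(x,y)}a+\frac{c(y,x')}b .
\]
Now take $a=d(x,y)$ and $b=d(y,x')$.
\end{proof}

\subsection{Embedding into a Hilbert space}

We next need to control the unknown prefactor at distant points.

\begin{lemma}\label{lem:growth}
For rational $0<\tau<t$ there is $C<\infty$ such that, for all $y\in E$,
\[
 \Big|\phi_t(y)-\phi_\tau(y)-c(o,y)\int_\tau^t(\beta_r'+\beta_r^2)\,dr\Big|\le C\big(1+d(o,y)\big).
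\]
\end{lemma}

\begin{proof}
By continuity it suffices to take $y\in E_0$. Put $R_y:=d(o,y)$, $S:=t-\tau$ and $b:=\int_\tau^t\beta_r^2\,dr$. By \eqref{eq:w}, \eqref{eq:eikonal} and the triangle inequality, at typical times $s\le S$,
\[
 \big||w_s(t-s,y)|-\beta_{t-s}\sqrt{\kappa_s}\,R_y\big|
 \le|w_s(t-s,o)|+2\beta_{t-s}\sqrt{\kappa_s}\,d(o,X_s).
\]
Taking norms in $L^2([0,S],K)$ gives, almost surely,
\[
 \big|[W^{t,y}]_S^{1/2}-\sqrt b\,R_y\big|
 \le[W^{t,o}]_S^{1/2}+2\Big(\int_0^S\beta_{t-s}^2\,d(o,X_s)^2\,ds\Big)^{1/2}.
\]
The right-hand side is finite and does not depend on $y$. Therefore the three families of random variables
\[
 \frac{\frac12[W^{t,y}]_S-b\,c(o,y)}{1+R_y},\qquad
 \frac{W^{t,y}_S}{1+R_y},\qquad
 \frac{c(X_S,y)-c(o,y)}{1+R_y},\qquad y\in E_0,
\]
are tight. For the second we use $\bP(|W_S|>a)\le a'/a^2+\bP([W]_S>a')$, and for the third the triangle inequality. Now \eqref{eq:W} at $s=S$ reads
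\[
 \phi_t(y)-\phi_\tau(y)=\phi_\tau(X_S)-\phi_t(o)+\beta_tc(o,y)-\beta_\tau c(X_S,y)-W^{t,y}_S+\tfrac12[W^{t,y}]_S .
\]
So the numbers in the statement, divided by $1+R_y$, form a tight family. As they are deterministic, they are bounded.
\end{proof}

\begin{proposition}\label{prop:embed}
There are a real Hilbert space $\bH$ and a map $\iota:E\to\bH$ with $|\iota(x)-\iota(y)|=d(x,y)$. The closure $\calC$ of $\iota(E)$ is convex.
\end{proposition}

\begin{proof}
We first show that $\inf_t\beta_t=0$. Suppose that $d$ is unbounded. Since $\phi_t\le\phi_1$ for $t>1$, Lemma~\ref{lem:growth} gives $\int_1^t\beta_r^2\,dr\le\beta_1$ for all rational $t>1$, and the claim follows.

Suppose instead that $d$ is bounded. By \eqref{eq:gibbs}, $p_t(x,x)\le C_t\,p_t(o,x)^2$, so $\int p_t(x,x)\,m(dx)<\infty$ for every $t$. Thus each $P_t$ is Hilbert--Schmidt with a positive kernel. Its top eigenvalue $e^{-\lambda_0t}$ is then simple, with a strictly positive eigenfunction \cite[Theorem~XIII.43]{RS}. Hence $e^{\lambda_0t}\ip{P_tu^x_1}{u^y_1}$ converges to a positive product $f(x)f(y)$ as $t\to\infty$. This gives $\beta_tc=\rho_t\to0$, and the claim follows again.

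The kernel $e^{-\beta_tc}$ is the Gram kernel of the unit vectors $u^x_{t/2}/\|u^x_{t/2}\|$. Therefore $\sum_{i,j}a_ia_j(1-e^{-\beta_tc(x_i,x_j)})/\beta_t\le0$ whenever $\sum_ia_i=0$. Letting $\beta_t\to0$ gives $\sum_{i,j}a_ia_jc(x_i,x_j)\le0$. By Schoenberg's theorem \cite{Schoenberg}, this condition is equivalent to the existence of $\iota$.

To prove convexity, fix one typical time with $\kappa>0$. By \eqref{eq:eikonal}, equation \eqref{eq:HJ} becomes
\[
 \partial_\tau\big(\phi_\tau(y)-\phi_\tau(z)\big)
 =(\beta_\tau'+\beta_\tau^2)\,c(z,y)+\kappa^{-1}\beta_\tau\big(\ip{g_\tau}{v_y}+A_y\big).
\]
Integrating over $[\frac12,1]$ and using Lemma~\ref{lem:growth} and \eqref{eq:eikonal} gives $|A_y|\le C(1+c(z,y))$. By Lemmas~\ref{lem:ito} and~\ref{lem:metric}, the integrals over $[\tau,1]$ of $\beta'+\beta^2$, of $\beta|g|$ and of $\beta$ are all $o(1/\tau)$. So is $\phi_\tau(z)$, by Lemma~\ref{lem:small}. Hence
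\[
 \sup_{y\in E}\frac{|\phi_\tau(y)-\phi_1(y)|}{1+c(z,y)}=o(1/\tau).
\]
Fix $x,x'\in E$ and let $\Phi(y):=c(x,y)+c(y,x')$. Since $1+c(z,\cdot)\le C(1+\Phi)$, there are numbers $\delta_\tau\to0$ such that, for all $y$,
\[
 p_\tau(x,y)\,p_\tau(y,x')\le p_1(x,y)\,p_1(y,x')\exp\Big\{-\frac{(1-\delta_\tau)\Phi(y)-\delta_\tau}\tau\Big\}.
\]
Integrating in $y$ gives $\tau\log p_{2\tau}(x,x')\le-\inf\Phi+o(1)$. The left-hand side tends to $-\frac12c(x,x')$, so $\inf\Phi\le\frac12c(x,x')$. On the other hand, the parallelogram law gives
\[
 \Phi(y)=\tfrac12c(x,x')+\big|\iota(y)-\tfrac12(\iota(x)+\iota(x'))\big|^2 .
\]
Thus $\calC$ contains the midpoint of $\iota(x)$ and $\iota(x')$. As $\calC$ is closed, it is convex.
\end{proof}

\subsection{Identification of the kernel}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
The map $\iota$ is a continuous injection, and hence a Borel isomorphism onto a Borel set. We identify $E$ with this set, keeping the original topology of $E$. We may assume that $o=0$ and that $E$ spans a dense subspace of $\bH$. With $\psi_t(x):=\phi_t(x)-\frac12\beta_t|x|^2$,
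\[
 p_t(x,y)=\exp\{\psi_t(x)+\psi_t(y)+\beta_t\ip xy\}.
\]
Fix $t$. Let $\bar m_t$ be the probability measure proportional to $p_t(o,\cdot)^2m$, that is, to $e^{2\psi_t}m$. Set
\[
 \Lambda(x):=\log\int e^{2\beta_t\ip xy}\,\bar m_t(dy),\qquad
 e_x:=e^{\beta_t\ip x\cdot-\Lambda(x)/2}\quad\text{when }\Lambda(x)<\infty .
\]
By the Chapman--Kolmogorov equation, $\Lambda$ is finite on $E$ and, for $x,x'\in E$,
\begin{equation}\label{eq:gram}
 \ip{e_x}{e_{x'}}_{L^2(\bar m_t)}=e^{-\rho_{2t}(x,x')}=e^{-\beta_{2t}|x-x'|^2/2}.
\end{equation}
Let $x_k\in E$ converge in $\bH$ to $x\in\calC$. By \eqref{eq:gram}, the $e_{x_k}$ converge in $L^2(\bar m_t)$ to a unit vector. An a.e.\ convergent subsequence shows that the limit is a multiple of $e^{\beta_t\ip x\cdot}$. Hence $\Lambda(x)<\infty$, the limit is $e_x$, and \eqref{eq:gram} holds on all of $\calC$. After taking logarithms, \eqref{eq:gram} says that $\Lambda-2\beta_{2t}|\cdot|^2$ preserves midpoints on $\calC$.

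Let $x_1,\dots,x_k\in E$ be linearly independent. The simplex with vertices $0,x_1,\dots,x_k$ lies in $\calC$, and $\Lambda$ is continuous on it by dominated convergence. So $\Lambda-2\beta_{2t}|\cdot|^2$ is affine there and vanishes at $0$. A Laplace transform on a non-empty open set determines the measure. Hence the orthogonal projection of $\bar m_t$ onto the span of the $x_i$ is Gaussian, with covariance $\beta_{2t}\beta_t^{-2}$ times the identity. As $k\to\infty$, the mass such a Gaussian can give to a ball of fixed radius tends to zero. Since $\bar m_t$ is a probability measure on $\bH$, $k$ is bounded. Thus $\bH=\bR^n$, and every $\bar m_t$ is an isotropic Gaussian.

It follows that $E$ has full Lebesgue measure and that $m(dy)=h(y)^2dy$, with $h$ positive and continuous on $E$. Each $e^{2\psi_t}h^2$ is a multiple of the density of $\bar m_t$, first $m$-a.e.\ and then everywhere on $E$ by continuity. Therefore
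\begin{align*}
 k_t(x,y)&:=h(x)h(y)p_t(x,y)\\
 &\phantom{:}=\exp\Big\{\beta_t\ip xy-\frac{\alpha_t}2(|x|^2+|y|^2)+\ip{\zeta_t}{x+y}+\chi_t\Big\},
\end{align*}
where $\alpha_t=\beta_t^2/(2\beta_{2t})\sim1/t$, $\zeta_t\in\bR^n$ and $\chi_t\in\bR$. The $k_t$ satisfy the Chapman--Kolmogorov equation with respect to Lebesgue measure. Evaluating the Gaussian integral gives
\begin{equation}\label{eq:riccati}
 \beta_{s+t}=\frac{\beta_s\beta_t}{\alpha_s+\alpha_t},\quad
 \alpha_{s+t}=\alpha_t-\frac{\beta_t^2}{\alpha_s+\alpha_t},\quad
 \zeta_{s+t}=\zeta_t+\frac{\beta_t(\zeta_s+\zeta_t)}{\alpha_s+\alpha_t}.
\end{equation}
Exchanging $s$ and $t$ in the second identity shows that $\Omega:=\alpha_t^2-\beta_t^2$ is constant. In particular $\alpha_s-\beta_s\to0$ as $s\downarrow0$. Letting $s\downarrow0$ in \eqref{eq:riccati} now gives $\beta'=-\alpha\beta$ and $\alpha'=-\beta^2$, whence $(1/\beta)''=\Omega/\beta$. Since $1/\beta_t\sim t$ and $1/\beta$ is positive on $(0,\infty)$, we must have $\Omega=\omega^2\ge0$ and
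\[
 \beta_t=\omega/\sinh\omega t,\qquad\alpha_t=\omega\coth\omega t .
\]

Exchanging $s$ and $t$ in the third identity gives
\[
 (\alpha_s+\alpha_t+\beta_t-\beta_s)\,\zeta_t=(\alpha_s+\alpha_t+\beta_s-\beta_t)\,\zeta_s ,
\]
and both coefficients are positive. If $\omega>0$, then $\alpha_1>\beta_1$, so a translation of the coordinates makes $\zeta_1=0$, and then $\zeta\equiv0$. If $\omega=0$, then $\zeta_t=t\zeta_1$. In that case $\log k_t(x,x)=2t\ip{\zeta_1}x+\chi_t$ is non-increasing in $t$ for a dense set of $x$, so again $\zeta\equiv0$.

Thus $k_t/G^\omega_t$ depends only on $t$. It is continuous and multiplicative, so it equals $e^{\theta t}$ for some $\theta$. This gives the transition kernel in (G). That kernel has mass one, so $h(x)=e^{\theta}\int G_1^\omega(x,y)h(y)\,dy$ on $E$. The integral is a Gaussian factor times a Laplace transform that is finite on a dense set. It is therefore finite and smooth on $\bR^n$, and it provides the required extension of $h$.
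\end{proof}

\section{Rigidity for Markov chains}\label{sec:disc}

\begin{theorem}\label{thm:disc}
If \eqref{eq:gibbs} holds and $E$ is discrete, then {\rm(B)} or {\rm(H)} holds.
\end{theorem}

Here $E$ is countable and $X$ is a non-explosive chain with a conservative rate matrix $Q$. Write $m_x=m(\{x\})$. The matrices
\[
 k_t(x,y):=\sqrt{m_xm_y}\,p_t(x,y),\qquad L_{xy}:=\sqrt{m_x/m_y}\,Q_{xy}
\]
are symmetric and satisfy the backward equation $\partial_tk_t=Lk_t$ with $k_0=I$; see \cite[Section~2.8]{Norris}. We rewrite \eqref{eq:gibbs} as
\[
 k_t(x,y)=a_xa_y\,q^{c(x,y)},\qquad a_x:=k_t(x,x)^{1/2},\quad q:=e^{-\beta_t}\in(0,1).
\]
The dependence on $t$ is suppressed, and $a_x\to1$ as $t\downarrow0$.

Join $x\ne y$ by an edge when $L_{xy}>0$. This graph is connected because $p_t>0$, and $d$ now denotes its distance. On an edge, $q^{c(x,y)}\sim L_{xy}t$ as $t\downarrow0$. It follows first that $c$, and then that $L_{xy}$, takes the same value on all edges. By rescaling $c$ and time, we make both values equal to $1$. Then $q\sim t$.

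\subsection{The graph of the chain}

\begin{lemma}\label{lem:graph}
The graph is finite and $c=d$. There is an integer $\lambda\ge0$ such that $q=t+\frac\lambda2t^2+O(t^3)$ and, with $b_{xy}:=\frac12(L_{yy}-L_{xx})$,
\begin{equation}\label{eq:counts}
 |\calN_-(x,y)|=d(x,y),\qquad
 |\calN_0(x,y)|=\lambda\,d(x,y)+b_{xy}-\sum_{z\in\calN_-(x,y)}b_{xz}.
\end{equation}
In particular, adjacent vertices have exactly $\lambda$ common neighbors.
\end{lemma}

\begin{proof}
Divide the backward equation at $(x,y)$ by $k_t(x,y)$, and subtract the same identity for $y=x$. This gives
\begin{equation}\label{eq:back}
 \Big(\log\frac{a_y}{a_x}\Big)'+c(x,y)\frac{q'}q=\sum_{z\sim x}\frac{a_z}{a_x}\big(q^{c(z,y)-c(x,y)}-q\big).
\end{equation}
Let $y\sim x$. For $z\sim x$ we have $k_{2t}(z,y)\ge k_t(z,x)k_t(x,y)\sim t^2$, so $c(z,y)\le2$. All terms on the right of \eqref{eq:back} are then non-negative. Keep only the term $z=y$, and add the inequality with $x$ and $y$ exchanged:
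\[
 2q'/q\ge(q^{-1}-q)\,(a_y/a_x+a_x/a_y).
\]
At $t=1$ this bounds $k_1(x,y)$ from below, uniformly over the neighbors $y$ of $x$. Since $\sum_yk_1(x,y)^2=k_2(x,x)<\infty$, every degree is finite.

The backward equation now shows that $k_t$ is entrywise smooth on $[0,\infty)$, with $j$th derivative $L^j$ at $0$. So $k_t(x,y)$ has exact order $t^{d(x,y)}$, which gives $c=d$. The functions $a_x$ and $q$ are also smooth on $[0,\infty)$, and $a_y/a_x=1+b_{xy}t+O(t^2)$. Define $\lambda:=q''(0)$. Then
\begin{equation}\label{eq:q}
 q'/q=t^{-1}+\tfrac\lambda2+O(t),\qquad q^{-1}=t^{-1}-\tfrac\lambda2+O(t).
\end{equation}
In \eqref{eq:back}, the bracket on the right equals $q^{-1}-q$ on $\calN_-$, equals $1-q$ on $\calN_0$, and vanishes otherwise. Comparing the coefficients of $t^{-1}$ and $t^0$ gives \eqref{eq:counts}. On an edge, \eqref{eq:counts} says that $|\calN_0|=\lambda$, so $\lambda$ is a non-negative integer. Finally, $d(x,y)=|\calN_-(x,y)|\le\deg x$ for all $y$, so the graph is finite.
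\end{proof}

To apply Proposition~\ref{prop:egawa}, we must control the differences $b_{xy}$. Call an edge $xy$ \emph{flat} if $b_{xy}=0$.

\begin{lemma}\label{lem:flat}
The graph is regular. If $\lambda=0$, then $|b_{xy}|$ is the same on all edges. If $\lambda\ge1$, then every edge is flat.
\end{lemma}

\begin{proof}
Define two functions of $t$ by
\[
 V:=1+\frac1q,\qquad S:=\frac{q'}{q(1-q)}-V .
\]
For an edge $xy$, put $r:=a_y/a_x$ and $\delta:=\log r$. Sums over $z$ below run over the $\lambda$ common neighbors of $x$ and $y$. Equation \eqref{eq:back} becomes
\begin{equation}\label{eq:edge}
 \frac{\delta'}{1-q}+S=V(r-1)+\sum_z\frac{a_z}{a_x}.
\end{equation}
Subtracting $r$ times the equation for the edge $yx$, or adding that equation, gives respectively
\begin{align}
 \delta'&=(1-q)(2V+S)\,\frac{r-1}{r+1}=(1-q)(2V+S)\tanh\frac\delta2,\label{eq:tanh}\\
 2S&=V\big(r+r^{-1}-2\big)+\sum_z\Big(\frac{a_z}{a_x}+\frac{a_z}{a_y}\Big).\label{eq:sum}
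\end{align}
By \eqref{eq:q}, $(1-q)(2V+S)=q'/q+q^{-1}-q=2/t+O(t)$. We draw three conclusions from \eqref{eq:tanh}.
\begin{enumerate}
\item[(i)] Comparing coefficients of $t$ gives $\delta''(0)=0$, so $\delta=b_{xy}t+O(t^3)$. Since $(\log a_x)''(0)=\frac12((L^2)_{xx}-L_{xx}^2)=\frac12\deg x$, the graph is regular.
\item[(ii)] The function $t^{-1}\sinh(\delta/2)$ solves a homogeneous linear first-order equation whose coefficient is continuous on $[0,\infty)$. Its initial value is $b_{xy}/2$. Hence $a_x\equiv a_y$ on a flat edge.
\item[(iii)] Around a triangle the three functions $\delta_i$ sum to zero, so the $\tanh(\delta_i/2)$ do too. The terms of order $t^3$ give $0=\sum b_i^3=3b_1b_2b_3$, where $b_i=\delta_i'(0)$. Hence every triangle has a flat edge.
\end{enumerate}

Now expand \eqref{eq:sum}, using (i), $V=t^{-1}+1-\frac\lambda2+O(t)$ and $b_{xy}=b_{xz}-b_{yz}$. The coefficients of $t$ and $t^2$ in $2S$ are
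\begin{equation}\label{eq:s12}
 s_1=b_{xy}^2+\sum_z(b_{xz}+b_{yz}),\qquad s_2=b_{xy}^2+\sum_zb_{xz}b_{yz},
\end{equation}
and they do not depend on the edge. For $\lambda=0$, the first identity proves the claim.

Let $\lambda\ge1$, and suppose that some edge is not flat. By (iii) and \eqref{eq:s12}, every non-flat edge has $b_{xy}^2=s_2$, so $s_2>0$. A flat edge has $\sum_zb_{xz}^2=s_2$. It therefore has exactly one common neighbor that is joined to its ends by non-flat edges. We call this neighbor exceptional.

Since the graph contains a triangle, it has a flat edge $xx'$. Let $y$ be its exceptional neighbor and let $r=a_y/a_x$, so that $r\ne1$ for small $t>0$. By (ii), equation \eqref{eq:edge} for $xx'$ reads
\begin{equation}\label{eq:S}
 S=\lambda-1+r .
\end{equation}
Let $z$ be a common neighbor of $x$ and $y$. If $yz$ were flat, its exceptional neighbor would be $x$. We would then also have $S=\lambda-1+r^{-1}$, contradicting \eqref{eq:S}. So $xz$ is flat, by (iii). Equation \eqref{eq:edge} for $xy$ therefore gives
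\begin{equation}\label{eq:delta}
 \delta'=(1-q)(V-1)(r-1)=\frac{1-q}q\,(r-1).
\end{equation}
For small $t>0$, comparison with \eqref{eq:tanh} gives $(V-1)(r+1)=2V+\lambda-1+r$. Equivalently,
\[
 r=1+(\lambda+2)\frac q{1-q}.
\]
Then \eqref{eq:delta} says that $r'=(\lambda+2)r$, while differentiating the last display gives $r'=(\lambda+2)q'/(1-q)^2$. Hence $q'=(1-q)^2r=(1-q)(1+(\lambda+1)q)$, which means that $S=\lambda$. By \eqref{eq:S}, $r=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Since $Q$ is conservative, $(\sqrt{m_x})_x$ is a positive null vector of $L$. It is therefore the Perron--Frobenius eigenvector. On edges, $Q_{xy}=\sqrt{m_y/m_x}$.

Suppose that every edge is flat, so that $b\equiv0$. By \eqref{eq:counts} and Lemma~\ref{lem:flat}, Proposition~\ref{prop:egawa} applies with $N=\lambda+2$. The matrix $L$ is the adjacency matrix of a regular graph plus a multiple of the identity. So $m$ is uniform and (H) holds.

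Otherwise, Lemma~\ref{lem:flat} gives $\lambda=0$ and $b_{xy}=\pm b$ on all edges, for some $b>0$. These numbers sum to zero around every cycle, so the graph is bipartite and all the sets $\calN_0$ are empty. By Proposition~\ref{prop:egawa}, the graph is the cube $\{0,1\}^n$.

Let $x,y$ be opposite corners of a two-dimensional face, with other corners $z,z'$. Then \eqref{eq:counts} gives $L_{xx}+L_{yy}=L_{zz}+L_{z'z'}$. Hence $x\mapsto L_{xx}$ is affine on the cube. After flipping some coordinates, $L_{xx}=\text{const}+2b\sum_ix_i$. So $L$ is the Kronecker sum of $n$ copies of one $2\times2$ matrix, and its Perron--Frobenius eigenvector is a tensor power. The formula for $Q_{xy}$ now gives (B).
\end{proof}

\subsection{Completion of the classification}\label{sec:end}

From here on, $c$ again denotes the given common cost.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that $c_*+\varepsilon_*(\eta)\log p_\eta$ is separable in each case. For (G) this is read off from \eqref{eq:mehler}. For a two-state chain and for the walk on $K_N$, it follows from the explicit transition matrices. Taking products gives (B) and the Hamming graphs. On a Doob graph of diameter $n$, Proposition~\ref{prop:egawa} shows that the generator acts on functions of $d(\cdot,y)$ exactly as it does on $H(n,4)$. The two transition kernels are therefore the same function of the distance. Lemma~\ref{lem:reduce}(a) now proves the converse statement.

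For the direct statement, Lemma~\ref{lem:reduce} gives \eqref{eq:gibbs}. Theorems~\ref{thm:cont} and~\ref{thm:disc} then give (G), (B) or (H). Finally, for $\eta\in J$,
\begin{equation}\label{eq:final}
 \square c=-\varepsilon(\eta)\,\square\log p_\eta=\frac{\varepsilon(\eta)}{\varepsilon_*(\eta)}\,\square c_* ,
\end{equation}
which identifies $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
In (a), equation \eqref{eq:final} shows that $\varepsilon_*(\eta)/\eta$ is constant on $J$. By analyticity it is constant on $(0,\infty)$, which happens only in case (G) with $\omega=0$.

In (b) and (c) the space is infinite, so (G) holds. Both $c$ and $c_*$ are symmetric and vanish on the diagonal, so \eqref{eq:final} shows that they are proportional. In (b), a multiple of $\iota$ is then an isometry. Its image is complete and dense, and hence equals $\bR^n$. In (c), density of the image gives $\inf_y\{c(x,y)+c(y,x')\}=\frac12c(x,x')$. In a geodesic space this infimum is $\min(1,2^{1-p})\,c(x,x')$, so $p=2$.
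\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rbm}]
Assumption~\ref{ass} holds with $E=\overline D$ and $m$ the Lebesgue measure; see, e.g., \cite{BH}. On $D\times D$ the density solves $\partial_tp=\frac14(\Delta_x+\Delta_y)p$, so it is real analytic in $(x,y)$. By Lemma~\ref{lem:reduce}(a), the functions $\varepsilon(\eta)\,\square\log p_\eta$, $\eta\in J$, agree on a subset of $D^4$ of positive measure. They therefore agree on $D^4$, and by continuity on $E^4$.

If $J$ accumulated in $(0,\infty)$, then Lemma~\ref{lem:reduce}(b) and Theorem~\ref{thm:cont} would give (G). The compact set $\iota(\overline D)$ would then have full measure in $\bR^n$, which is impossible.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

Theorem~\ref{thm:main} describes the reversible scaled families to which fixed-cost results such as those of \cite{BGN} apply directly. Only two large deviation speeds arise in this way: $1/\eta$ in case (G), and $\log(1/\eta)$ in cases (B) and (H). For every other process satisfying Assumption~\ref{ass}, the cost must vary with the noise-scale, as it does in \cite{NN}.

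Three questions are not settled here. The first is whether reversibility can be dropped. We use it both for the monotonicity of $\phi_t$ and for the embedding into a Hilbert space. The second is whether a sequence of noise-scales tending to zero already forces the conclusion, since our analytic continuation needs an accumulation point in $(0,\infty)$. The third concerns the families $dX_t=f(t,X_t)\,dt+\sqrt\eta\,dW_t$ with a drift that does not scale with $\eta$, which also appear in \cite{NN}. These are in general not time changes of a single process, so they fall outside our theorem.

\end{document}
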